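# Exact order of large deviation probabilities of martingales using variance, skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=X_1+\dots+X_n$ be a martingale whose differences satisfy $X_k\le1$ and have conditional variance at most $\sigma^2$, skewness at least $\gamma$ and kurtosis at most $\varkappa$. Bentkus and Juškevičius 2008 bounded its tail by a binomial tail, and described the bound as final up to a factor $e^2/2$. We show that the bound is exponentially too large when $\varkappa>1$ and $\gamma<\sqrt{\varkappa-1}<1/\sigma-\sigma$. In this case, for fixed parameters and fixed $0<t<1$, we prove that
$$\sup \mathbb P\{M_n\ge nt\}\asymp n^{-\rho(t)/2}e^{-nI(t)},$$
and we describe $I$ and $\rho$ analytically. For independent differences the order is $n^{-1/2}e^{-nI(t)}$. We have $\rho(t)<1$ on an interval of values of $t$, and every value in $(0,1)$ occurs for suitable parameters. Hence no comparison with independent sums of the same class holds with a constant factor. We also compare with a different binomial tail, with an explicit factor, under a slope condition that holds for large $n$ when $t$ lies below that interval.

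*Key words:* skewness, kurtosis, martingales, Hoeffding's inequalities, missing factor, large deviations, lower bounds.

*MSC:* 60E15, 60F10, 60G42.

## 1. Introduction and results

Hoeffding 1963 found the best exponential bound for sums of random variables that are bounded from above and have given variances. The factors missing in front of the exponential were studied by Talagrand 1995, Pinelis 1998, 2006 and Bentkus 2004. The outcome is that, up to an absolute constant, the worst martingale is a sum of independent Bernoulli random variables. Bentkus and Juškevičius 2008 (henceforth BJ) gave bounds of this kind under conditions on skewness and kurtosis, alone or combined with a condition on the variance. We determine how far their combined bound can be improved.

We first recall that bound, for conditions that do not depend on $k$. Fix $\sigma>0$, $\gamma\ge-\infty$ and $1\le\varkappa\le\infty$. Call a random variable $X$ *admissible* if $X=0$ or
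$$X\le1,\quad \mathbb EX=0,\quad 0<s^2=\mathbb EX^2\le\sigma^2,\quad \mathbb EX^3\ge\gamma s^3,\quad \mathbb EX^4\le\varkappa s^4. \tag{1.1}$$
A martingale $M_n=X_1+\dots+X_n$ is admissible if the conditional law of each $X_k$, given the past, is almost surely admissible. Let $D_n(x)$ be the supremum of $\mathbb P\{M_n\ge x\}$ over admissible martingales. Let $D_n^{\rm ind}(x)$ be the supremum over those with independent differences. Write
$$r=\sqrt{\varkappa-1},\qquad \beta=1/\sigma-\sigma .$$
By Pearson's inequality the skewness of a nonzero admissible variable lies in $[-r,r]$, and only two-point laws can reach the endpoints.

Define $\alpha>0$ by $1/\alpha-\alpha=\max\{\beta,\gamma,-r\}$. Let $T_n$ be a sum of $n$ independent copies of the mean zero variable $\varepsilon$ with values $-\alpha^2$ and $1$. Theorem 1.4 of BJ states that
$$D_n(x)\le\inf_{u<x}\,(x-u)^{-2}\,\mathbb E(T_n-u)_+^2. \tag{1.2}$$
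At the atoms $x$ of $T_n$ the right hand side is at most $(e^2/2)\,\mathbb P\{T_n\ge x\}$.

**Remark 1.1.** If $\gamma>r$, only $X=0$ is admissible, so let $\gamma\le r$. The variable $\varepsilon$ has skewness $1/\alpha-\alpha$ and kurtosis $1+(1/\alpha-\alpha)^2$. It is therefore admissible if and only if $\beta\le r$, and then (1.2) is indeed final at the atoms, up to $e^2/2$. If $\gamma=r$ or $\varkappa=1$, all admissible variables are multiples of one two-point variable, and (1.2) becomes final after rescaling.

One case remains, and **we assume it from now on**:
$$\varkappa>1,\qquad \gamma<r<\beta. \tag{1.3}$$
For given finite $\varkappa>1$ and $\gamma<r$, it holds whenever the variance is small enough relative to the upper bound $1$. Here $\alpha=\sigma$, so (1.2) makes no use of the kurtosis. At $x=nt$ its right hand side is at least $\mathbb P\{T_n\ge nt\}=e^{-nI_0(t)+o(n)}$, where
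$$I_0(t)=\sup_{h>0}\,\bigl(ht-\log\mathbb Ee^{h\varepsilon}\bigr)$$
is Hoeffding's exponent.

In Section 2 we define functions $I(t)$ and $\rho(t)$, a number $h_1>0$, and thresholds $0<t_1<t_2\le1$. The equality $t_2=1$ holds exactly when $\gamma\le r^2/\beta$. The sign $\asymp$ means that the ratio of the two sides stays between positive constants depending only on $\sigma,\gamma,\varkappa,t$.

**Theorem 1.2.** *Assume (1.3) and let $0<t<1$. Then $I(t)>I_0(t)$, and for $n\ge1$*
$$D_n(nt)\le e^{-nI(t)},\qquad D_n^{\rm ind}(nt)\asymp n^{-1/2}e^{-nI(t)}. \tag{1.4}$$

For smaller deviations a binomial bound survives, with another Bernoulli variable. Let $S_n$ be a sum of $n$ independent copies of the mean zero variable with values
$$\tfrac\sigma2\bigl(\sqrt{\varkappa-1}\pm\sqrt{\varkappa+3}\,\bigr).$$
This variable is admissible. Put $G(x)=\mathbb P\{S_n\ge x\}$ and $d=\sigma\sqrt{\varkappa+3}$.

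**Theorem 1.3.** *Assume (1.3). Let $x>0$ be an atom of $S_n$, and put $\mu=d^{-1}\log\bigl(G(x-d)/G(x)\bigr)$. If $\mu<h_1$, then*
$$G(x)\le D_n(x)\le\frac{3e^4}{32}\cdot\frac{e^{-\mu/h_1}}{1-\mu/h_1}\,G(x). \tag{1.5}$$

The factor is less than $6.3$ when $\mu\le h_1/2$. If $n\to\infty$ and $x/n\to t\in[0,t_1)$, then $\mu\to I'(t)<h_1$, with $I'(0)=0$. This follows from Cramér's theorem and the convergence of slopes of convex functions. Thus (1.5) covers the normal zone, moderate deviations and large deviations below $t_1$.

Our main result shows that the picture changes at $t_1$.

**Theorem 1.4.** *Assume (1.3) and let $0<t<1$. Then*
$$D_n(nt)\asymp n^{-\rho(t)/2}e^{-nI(t)}. \tag{1.6}$$
*We have $0<\rho(t)<1$ if $t_1\le t\le t_2$, and $\rho(t)=1$ otherwise.*

**Theorem 1.5.** *Let $\gamma\le0$. For every $0<\rho_0<1$ there exist $\sigma,\varkappa$ satisfying (1.3), and $0<t<1$, such that $\rho(t)=\rho_0$.*

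**Remark 1.6.** By (1.4) and (1.6),
$$D_n(nt)/D_n^{\rm ind}(nt)\asymp n^{(1-\rho(t))/2}.$$
So under (1.3) martingale tails cannot be bounded by a constant times the tail of an admissible independent sum, even one chosen separately for each $n$ and $x$. By (3.5) below, passing to the least log-concave majorant of that tail does not help. The loss can be any power of $n$ with exponent in $(0,1/2)$.

**Remark 1.7.** Stopping preserves admissibility. Hence $D_n(x)$ is also the supremum of $\mathbb P\{\max_{k\le n}M_k\ge x\}$.

Higher moments have been used to improve the bounds of Bennett 1962 and Hoeffding by Pinelis and Utev 1989, Pinelis 2014, Light 2023, and Batzaya, Bayarmagnai and Tegshjargal 2026. These works give upper bounds for independent or partly independent summands, and do not address the order of $D_n$. Li, Han, Jiang and Gao 2026 study the worst tail of a single variable with bounded kurtosis. Their extremal law for large thresholds is, after rescaling, the law $\theta_{g_0}$ of Section 2.

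The interpolation step in Lemma 3.2 is classical, see Karlin and Studden 1966. The passage from moments to tails in Theorem 1.3 adapts Pinelis 1998. Unusual powers of $n$ are known for the probability that a controlled martingale ends near the origin, see Gurel-Gurevich, Peres and Zeitouni 2014 and Armstrong and Zeitouni 2016. From the latter paper we take the idea of comparing the value function with a perturbed self-similar solution. Their control acts on the variance. Ours acts on the mean of an exponentially tilted law, which leads to a different equation.

Section 2 describes the extremal laws and the functions $I$ and $\rho$. All statements, including those of Section 2, are proved in Section 3.

## 2. An analytic description of the functions $I$ and $\rho$

For $0<s\le\sigma$ and $|g|\le r$ put $\beta_s=1/s-s$ and
$$a=\frac{\beta_sg-r^2}{\beta_s-g},\qquad q(x)=x^2-sax-s^2+s^3(g-a). \tag{2.1}$$
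The polynomial $q$ has roots $x_1<-s^2<x_2<1$. Let $\theta_{s,g}$ take the values $x_1,x_2,1$ with probabilities
$$\frac{s^2+x_2}{(x_2-x_1)(1-x_1)},\qquad \frac{-s^2-x_1}{(x_2-x_1)(1-x_2)},\qquad \frac{s^3(g-a)}{q(1)}. \tag{2.2}$$
It has mean $0$, variance $s^2$, skewness $g$ and kurtosis $\varkappa$.

Unless stated otherwise we take $s=\sigma$ and write $\theta_g=\theta_{\sigma,g}$. This variable is admissible for $g\in J=[\max\{\gamma,-r\},r]$. It has an atom at $1$ if and only if $|g|<r$. The two-point variable $\theta_r$ is the summand of $S_n$.

Using square brackets for divided differences, define
$$\Delta(f,g)=f[x_1,x_1,x_2,x_2]-2(x_1+x_2)\,f[x_1,x_1,x_2,x_2,1]. \tag{2.3}$$
For $f(x)=e^{hx}$ we write $\Delta(h,g)$. Put $g_0=r^2/\beta$, and note that $x_1+x_2=\sigma a$ has the sign of $g-g_0$.

For $g_0<g\le r$ the equation $\Delta(h,g)=0$ has a unique positive root $h=\chi(g)$, and $\chi$ is strictly decreasing. Put $h_1=\chi(r)$. Put $h_2=\chi(\gamma)$ if $\gamma>g_0$, and $h_2=\infty$ otherwise. Define
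$$\hat g(h)=\begin{cases}r,&0<h\le h_1,\\ \chi^{-1}(h),&h_1<h<h_2,\\ \gamma,&h\ge h_2,\end{cases}$$
and
$$F(h,g)=\mathbb Ee^{h\theta_g},\qquad L(h)=\log F(h,\hat g(h)),\qquad I(t)=\sup_{h>0}\,(ht-L(h)). \tag{2.4}$$
Then $L(h)$ is the maximum of $\log\mathbb Ee^{hX}$ over admissible $X$, and $L'$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$. Set $t_i=L'(h_i)$, with $L'(\infty)=1$.

The *$h$-tilt* of a law is obtained by multiplying it by $e^{hx}$ and normalizing. The $h$-tilt of $\theta_{\hat g(h)}$ has mean $L'(h)$. Denote its variance by $w(h)$. Outside $[h_1,h_2]$ we have $L''=w$, whereas inside
$$L''(h)=w(h)+\frac{\sigma^3(\partial_h\Delta)^2}{F\,|\partial_g\Delta|}\bigg|_{g=\hat g(h)}>w(h), \tag{2.5}$$
with one-sided derivatives at the endpoints. For $t=L'(h)$ different from $t_1$ and $t_2$, define
$$\rho(t)=w(h)/L''(h). \tag{2.6}$$

At the thresholds $L''$ jumps, and we need the parabolic cylinder functions $\mathcal D_\nu$. They satisfy (Olver et al. 2010, Chapter 12)
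$$\mathcal D_\nu'=\tfrac z2\mathcal D_\nu-\mathcal D_{\nu+1}=-\tfrac z2\mathcal D_\nu+\nu\mathcal D_{\nu-1}, \tag{2.7}$$
$$\mathcal D_\nu(z)=z^\nu e^{-z^2/4}\Bigl(1-\frac{\nu(\nu-1)}{2z^2}+O(z^{-4})\Bigr),\qquad z\to+\infty. \tag{2.8}$$
For $\nu>0$ let $\zeta(\nu)$ be the largest real zero of $\mathcal D_\nu$. It increases continuously and strictly from $-\infty$ to $\infty$ (Elbert and Muldoon 1999), and $\zeta(1)=0$.

For any $t=L'(h)$ put $\rho_\pm=w(h)/L''(h\pm)$, and let $\rho=\rho(t)$ be the unique positive root of
$$\zeta(\rho/\rho_+)+\zeta(\rho/\rho_-)=0. \tag{2.9}$$
If $\rho_+=\rho_-$, this agrees with (2.6). Otherwise $\rho$ lies strictly between $\rho_-$ and $\rho_+$.

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We start with three lemmas, which justify the description in Section 2.

**Lemma 3.1.** *The variable $\theta_{s,g}$ is well defined and has the stated moments.*

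*Proof.* We have $\beta_s\ge\beta>r$ and $g-a=(r^2-g^2)/(\beta_s-g)\ge0$. Hence
$$q(-s^2)=s^3(g-\beta_s)<0,\qquad q(1)=s(\beta_s-a)+s^3(g-a)>0.$$
This locates the roots and shows that the weights (2.2) are nonnegative. By Lagrange interpolation they are the weights on $x_1,x_2,1$ with total mass $1$, mean $0$ and second moment $s^2$.

Since $q$ vanishes at $x_1$ and $x_2$, we have $\mathbb E\,\theta^jq(\theta)=s^3(g-a)$ for all $j\ge0$. For $j=1$ this gives $\mathbb E\theta^3=gs^3$. For $j=2$ it gives
$$s^{-4}\,\mathbb E\theta^4=1+ag+\beta_s(g-a)=1+r^2.\qquad\square$$

Let $\mathcal H$ be the class of $f\in C^4(\mathbb R)$ such that $f'',f''',f^{(4)}$ are nonnegative and $f^{(4)}$ is nondecreasing.

**Lemma 3.2.** *Let $f\in\mathcal H$, and let $X$ be admissible with skewness $g$ (for $X=0$ take any $g\in J$). Then $\mathbb Ef(X)\le\mathbb Ef(\theta_g)$. Moreover,*
$$\partial_g\,\mathbb Ef(\theta_g)=\sigma^3\Delta(f,g),\qquad |g|\le r. \tag{3.1}$$

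*Proof.* For $X=0$ use Jensen's inequality. Otherwise let $s^2=\mathbb EX^2$ and $\theta=\theta_{s,g}$. Let $P$ be the polynomial of degree at most $4$ interpolating $f$ at $x_1,x_1,x_2,x_2,1$. Fourth divided differences of $f$ are nonnegative and nondecreasing in each node. So the coefficient of $x^4$ in $P$ is nonnegative, and
$$P(x)-f(x)=\bigl(f[x_1,x_1,x_2,x_2,1]-f[x_1,x_1,x_2,x_2,x]\bigr)\,q^2(x)\ge0,\qquad x\le1.$$
Therefore $\mathbb Ef(X)\le\mathbb EP(X)\le\mathbb EP(\theta)=\mathbb Ef(\theta)$.

The function $f-P$ vanishes at $1$ and has double zeros at $x_1,x_2$. Thus
$$\mathbb E(f-P)(\theta_{s',g'})=O(|s'-s|^2+|g'-g|^2),$$
and we may keep $P$ fixed when taking first derivatives of $\mathbb Ef(\theta_{s,g})$. By Lemma 3.1, the derivative in $g$ is $s^3$ times the cubic coefficient of $P$. Newton's interpolation formula identifies this coefficient with (2.3), which proves (3.1). In the same way,
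$$s\,\partial_s\mathbb Ef(\theta_{s,g})=\mathbb E\,\theta P'(\theta).$$

Every term of Newton's formula is convex on $[x_2,\infty)$. Hence
$$P'(1)\ge P'(x_2)=f'(x_2)\ge f'(x_1)=P'(x_1).$$
So $P'$ is nondecreasing on the support of $\theta$, and $\mathbb E\,\theta P'(\theta)\ge0$ because $\mathbb E\theta=0$. We may therefore increase $s$ to $\sigma$. $\square$

**Lemma 3.3.** *The functions $\chi$ and $L$ have the properties stated in Section 2. The functions $\hat g$ and $L$ are smooth on each interval into which $h_1,h_2$ divide $(0,\infty)$, up to these endpoints. For $h$ in a compact subset of $(0,\infty)$,*
$$\log F(h,g)\le L(h)-c\,(g-\hat g(h))^2,\qquad g\in J. \tag{3.2}$$

*Proof. Dependence on $h$.* Let $g_0<g\le r$ and $\omega=2\sigma a/(1-x_1)>0$. Then
$$\Delta(f,g)=(1+\omega)f[x_1,x_1,x_2,x_2]-\omega f[x_1,x_2,x_2,1].$$
Both divided differences are integrals of $f'''$ against their Peano kernels. The first kernel is a positive multiple of $(y-x_1)(x_2-y)$ on $[x_1,x_2]$. The second is a positive multiple of $(y-x_1)^2$ on $[x_1,x_2]$, and of $(1-y)^2$ on $[x_2,1]$. They vanish elsewhere. Hence, for some $y_0\in(x_1,x_2)$,
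$$\Delta(f,g)=\int_{x_1}^1f'''(y)K(y)\,dy,\qquad K>0\text{ on }(x_1,y_0),\quad K<0\text{ on }(y_0,1). \tag{3.3}$$
It follows that
$$h^{-3}e^{-hy_0}\Delta(h,g)=\int e^{h(y-y_0)}K(y)\,dy$$
has a strictly negative derivative in $h$. It tends to $\int K=1/6$ as $h\to0$, and to $-\infty$ as $h\to\infty$. So there is a unique root $\chi(g)$, at which $\partial_h\Delta<0$, and $\Delta(h,g)$ has the sign of $\chi(g)-h$.

*Dependence on $g$.* Let $g_0\le g\le r$, and let primes on $a,x_1,x_2$ denote derivatives in $g$. From (2.1),
$$a'=\frac{\beta^2-r^2}{(\beta-g)^2}>1,\qquad x_i'=\sigma\,\frac{a'(x_i+\sigma^2)-\sigma^2}{2x_i-x_1-x_2}.$$
Both $x_i'$ are positive, because $x_1<-\sigma^2$ and $x_2=\sigma a-x_1>0$.

For $f(x)=e^{hx}$ denote the two divided differences in (2.3) by $A$ and $B$. Let $A_i$ and $B_i$ be obtained from them by adding one more node $x_i$. Then
$$\partial A/\partial x_i=2A_i,\qquad \partial B/\partial x_i=2B_i>0,\qquad B-A_i=(1-x_i)B_i.$$
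Consequently
$$\partial_g\Delta=-2\sum_{i=1}^2x_i'\,B_i\,(1-x_i+2\sigma a)<0. \tag{3.4}$$
By the implicit function theorem, $\chi$ is smooth on $(g_0,r]$ and $\chi'<0$. For $g\le g_0$ we have $\Delta(h,g)>0$ for every $h>0$. In particular $\chi(g_0+)=\infty$.

*The maximum.* By (3.1) and (3.4), $F(h,\cdot)$ increases on $[-r,g_0]$ and has a strictly negative second derivative on $[g_0,r]$. Its maximum over $J$ is at $\hat g(h)>g_0$. Strong concavity gives (3.2) for $g\ge g_0$. For $g<g_0$ use $F(h,g)\le F(h,g_0)$ and the fact that $\hat g(h)-g_0$ is bounded away from zero on compact sets. Lemma 3.2 now shows that $L(h)=\max\log\mathbb Ee^{hX}$.

On each of the intervals, either $\hat g$ is constant or $\partial_gF=0$ at $\hat g(h)$. Hence $L'(h)=(\partial_h\log F)(h,\hat g(h))$, which is continuous and equals the tilted mean. Differentiating again gives $L''=w$ where $\hat g$ is constant. On the middle interval $\hat g'=-\partial_h\Delta/\partial_g\Delta$, and we get (2.5).

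Finally, $L'(0+)=0$ and $L'<1$. Some admissible $\theta_g$ has an atom at $1$, so $L(h)\ge h-C$ and $L'(\infty)=1$. $\square$

*Proof of Theorem* **1.2.** Conditioning gives $\mathbb Ee^{hM_n}\le e^{nL(h)}$, and Chebyshev's inequality gives the first bound in (1.4).

The quadratic interpolating $e^{hx}$ at $-\sigma^2,-\sigma^2,1$ majorizes $e^{hx}$ for $x\le1$, strictly at $x_1$. Hence $L(h)<\log\mathbb Ee^{h\varepsilon}$ for all $h>0$. Taking the $h$ at which $I_0(t)$ is attained, we get $I(t)>I_0(t)$.

Now let $L'(h)=t$, and let the $X_k$ be independent. For $y\in\mathbb R$ apply Lemma 3.2 to translates of $(x-y+1)_+^5$, one summand at a time. This gives
$$\mathbb P\{M_n\ge y\}\le\mathbb E(\Sigma-y+1)_+^5,$$
where $\Sigma$ is a sum of $n$ independent variables of the form $\theta_g$, $g\in J$. Let $\mathbb Q$ be the measure under which each summand is $h$-tilted. Then
$$\mathbb E(\Sigma-y+1)_+^5\le e^{nL(h)-hy}\,\mathbb E_{\mathbb Q}\,(\Sigma-y+1)_+^5\,e^{-h(\Sigma-y)}.$$
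Under $\mathbb Q$ the summands are uniformly bounded and their variances are bounded away from zero. By the Berry–Esseen theorem, $\Sigma$ falls in any unit interval with $\mathbb Q$-probability at most $Cn^{-1/2}$. Summing over such intervals,
$$\mathbb P\{M_n\ge y\}\le Cn^{-1/2}e^{nL(h)-hy}\qquad\text{for all }y\in\mathbb R. \tag{3.5}$$
The choice $y=nt$ gives the upper bound for $D_n^{\rm ind}$.

For the lower bound we use the argument of Bahadur and Ranga Rao 1960. Take independent copies of $\theta_{\hat g(h)}$, whose tilted mean is $t$. The Berry–Esseen theorem gives $\mathbb Q\{0\le M_n-nt\le C\}\ge cn^{-1/2}$ for a large $C$ and all large $n$. On this event $d\mathbb P/d\mathbb Q\ge ce^{-nI(t)}$. The remaining $n$ are covered by $D_n^{\rm ind}(n)>0$. $\square$

*Proof of Theorem* **1.3.** The lower bound holds because $S_n$ is admissible.

Let $f\in\mathcal H$ satisfy $f^{(4)}\le h_1f'''$. We claim that $\Delta(f,g)\ge0$ for $|g|\le r$. For $g\le g_0$ this is clear from (2.3). For $g>g_0$, note that $f'''(y)e^{-h_1y}$ is nonnegative and nonincreasing. By (3.3),
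$$\Delta(f,g)\ge f'''(y_0)\,e^{-h_1y_0}\int e^{h_1y}K(y)\,dy\ge0,$$
since $h_1\le\chi(g)$. Lemma 3.2 now gives $\mathbb Ef(X)\le\mathbb Ef(\theta_r)$ for all admissible $X$. The conditions on $f$ are preserved by translations and positive linear combinations. Replacing $X_n,\dots,X_1$ in turn, we obtain
$$\mathbb Ef(M_n)\le\mathbb Ef(S_n). \tag{3.6}$$

Let $\eta$ be exponential with mean $1/h_1$, and put $f(y)=\mathbb E(y-u+\eta)_+^4$. Then
$$f^{(4)}(y)=24\min\{1,e^{h_1(y-u)}\}\le h_1f'''(y),$$
so (3.6) applies. Binomial tails are log-concave on their lattice (Bentkus 2004, Lemma 4.1). Hence $G(y)\le G(x)e^{-\mu(y-x)}$ for all real $y$, and
$$\mathbb Ef(S_n)=\int f'(y)G(y)\,dy\le G(x)\,\frac{24\,e^{\mu(x-u)}}{\mu^4(1-\mu/h_1)}.$$
Choose $u$ so that $x-u+1/h_1=4/\mu$. By Jensen's inequality $f(x)\ge(4/\mu)^4$. Since $\mathbb P\{M_n\ge x\}\le\mathbb Ef(M_n)/f(x)$, the bound (1.5) follows. $\square$

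The proof of Theorem 1.4 needs two more lemmas. Fix $t=L'(h)$, write $w=w(h)$ and $\rho=\rho(t)$, and put
$$\Lambda(\lambda)=L(h+\lambda)-L(h)-\lambda t\ge0.$$
By Lemma 3.3, for small $\lambda$,
$$\Lambda(\lambda)=\frac{w\lambda^2}{2\rho_\pm}+O(|\lambda|^3),\qquad \Lambda'(\lambda)=\frac{w\lambda}{\rho_\pm}+O(\lambda^2), \tag{3.7}$$
where $\pm$ is the sign of $\lambda$.

**Lemma 3.4.** *Let $|\lambda|$ and $|\delta|$ be small enough. Then every admissible $X$ satisfies, with $\xi=X-t$,*
$$\mathbb E\,e^{hX-L(h)+\lambda\xi}\,(1-\delta\xi^2+\delta^2\xi^4)\le\exp\{\Lambda(\lambda)-\delta w+C|\delta|(|\lambda|+|\delta|)\}.$$

*Proof.* Put $h'=h+\lambda$. The polynomials $\phi(v)=1\mp v^2+v^4$ are positive and satisfy $|\phi^{(j)}|\le C\phi$. So, as a function of $X$, the integrand $f$ satisfies
$$f^{(j)}=f\cdot\bigl((h')^j+O(\sqrt{|\delta|})\bigr),\qquad j\le5,$$
uniformly on $\mathbb R$. Hence $f\in\mathcal H$, and by Lemma 3.2 we may assume that $X=\theta_g$ with $g\in J$.

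The expectation then equals
$$F(h',g)\,e^{-L(h)-\lambda t}\,\bigl(1-\delta W(h',g)+O(\delta^2)\bigr),$$
where $W(h',g)$ is the mean of $\xi^2$ under the $h'$-tilt of $\theta_g$. The function $W$ is smooth, $W(h,\hat g(h))=w$, and $\hat g$ is Lipschitz near $h$. Thus $|W-w|\le C(|\lambda|+v)$, where $v=|g-\hat g(h')|$. By (3.2), the logarithm of the expectation is at most
$$\Lambda(\lambda)-\delta w+C|\delta|(|\lambda|+|\delta|)+C|\delta|v-cv^2.$$
The last two terms together are at most $C\delta^2$. $\square$

**Lemma 3.5.** *There is $\Psi\in C^2(\mathbb R)$, with $\Psi'$ and $\Psi''$ bounded, such that $\Psi(z)=\rho_\pm z+O(1/|z|)$ as $z\to\pm\infty$, and*
$$\Psi'=\rho-z\Psi+\Psi^2/\rho_\pm, \tag{3.8}$$
*where in (3.8) the sign is that of $\Psi$.*

*Proof.* If $\rho_+=\rho_-$, take $\Psi(z)=\rho z$.

In general, (2.7) gives $(e^{-z^2/4}\mathcal D_{\nu-1})'=-e^{-z^2/4}\mathcal D_\nu$. Together with (2.8), this shows that $\mathcal D_{\nu-1}>0$ on $[\zeta(\nu),\infty)$. On this half-line $\psi_\nu=\mathcal D_\nu/\mathcal D_{\nu-1}$ vanishes at the endpoint and is positive elsewhere. By (2.7) and (2.8),
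$$\psi_\nu'=\nu-z\psi_\nu+\psi_\nu^2,\qquad \psi_\nu=z-(\nu-1)/z+O(z^{-3}).$$
The equation and its derivative then give $\psi_\nu'=1+O(z^{-2})$ and $\psi_\nu''=O(1/z)$.

By (2.9) we may put $z_*=\zeta(\rho/\rho_+)=-\zeta(\rho/\rho_-)$. Define
$$\Psi(z)=\rho_+\psi_{\rho/\rho_+}(z)\quad(z\ge z_*),\qquad \Psi(z)=-\rho_-\psi_{\rho/\rho_-}(-z)\quad(z\le z_*).$$
Both pieces solve (3.8). At $z_*$ both have $\Psi=0$, $\Psi'=\rho$ and $\Psi''=-z_*\rho$. $\square$

Put $\Phi(z)=\int_0^z\Psi$. Then $\Phi(z)=\rho_\pm z^2/2+O(\log|z|)$ as $z\to\pm\infty$.

*Proof of Theorem* **1.4.** The assertions about $\rho(t)$ follow from (2.5), (2.6) and (2.9). It suffices to prove (1.6) for large $n$.

*The lower bound.* We construct a martingale that adjusts its skewness according to how far it lags behind the line of slope $t$. We index time by the number $m=n,n-1,\dots$ of steps left, and write
$$y_m=(n-m)t-M_{n-m},\qquad z_m=\frac{y_m}{\sqrt{wm}},\qquad \lambda_m=\frac{\Psi(z_m)}{\sqrt{wm}},\qquad \xi_m=X_{n-m+1}-t.$$
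Thus $y_n=0$ and $y_{m-1}=y_m-\xi_m$.

Let $N$ be a large integer, to be chosen independently of $n$. As long as $m>N$ and $|y_m|\le m^{3/4}$, give $X_{n-m+1}$ the conditional law of $\theta_{\hat g(h+\lambda_m)}$. This makes sense because $|\lambda_m|\le Cm^{-1/4}$. Let $\tau\ge N$ be the first, that is the largest, $m$ at which the condition fails. The last $\tau$ differences are independent copies of a fixed admissible $\theta_g$ with $p=\mathbb P\{\theta_g=1\}>0$. The resulting martingale is admissible and has uniformly bounded differences.

Define a probability measure $\mathbb Q$ by $d\mathbb Q=e^Zd\mathbb P$, where
$$Z=\sum_{m>\tau}\bigl((h+\lambda_m)X_{n-m+1}-L(h+\lambda_m)\bigr)=\sum_{m>\tau}\bigl(I(t)+h\xi_m+\lambda_m\xi_m-\Lambda(\lambda_m)\bigr).$$
Let $\mathbb E_m$ be the conditional $\mathbb Q$-expectation given $X_1,\dots,X_{n-m}$. On $\{m>\tau\}$,
$$\mathbb E_m\xi_m=\Lambda'(\lambda_m),\qquad \mathbb E_m\xi_m^2=w+O(m^{-1/4}). \tag{3.9}$$

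We first show that under $\mathbb Q$ the path stays near the line. On $\{m>\tau\}$, (3.7) and Lemma 3.5 give, for large $N$,
$$y_m\Lambda'(\lambda_m)\ge wz_m^2-C-Cm^{-1/4}(1+z_m^2)\ge\frac{3y_m^2}{4m}-C.$$
Hence
$$\mathbb E_my_{m-1}^2\le\Bigl(1-\frac3{2m}\Bigr)y_m^2+C\le\Bigl(1-\frac1m\Bigr)^{3/2}y_m^2+C.$$
So $R_m=y_m^2m^{-3/2}$ satisfies $\mathbb E_mR_{m-1}\le R_m+Cm^{-3/2}$ on $\{m>\tau\}$. Summing,
$$\mathbb E_{\mathbb Q}R_{\max\{m,\tau\}}\le Cm^{-1/2},\qquad N\le m\le n,$$
with $C$ independent of $N$ and $n$. In particular,
$$\mathbb E_{\mathbb Q}\,z_m^2\,\mathbb I\{m>\tau\}\le C,\qquad \mathbb Q\{R_\tau>1\}\le CN^{-1/2}. \tag{3.10}$$
Fix $N$ so large that the last bound is at most $1/4$ and $N^{3/4}\le(1-t)N$. On the event $\Omega_0=\{R_\tau\le1\}$ we have $\tau=N$ and $|y_N|\le N^{3/4}$.

Next we estimate $Z$. For $m>\tau$, Taylor's formula and (3.7) give
$$\Phi(z_{m-1})-\Phi(z_m)=-\lambda_m\xi_m+\frac{\Psi'(z_m)\xi_m^2}{2wm}+\frac{z_m\Psi(z_m)}{2m}+O\bigl((1+z_m^2)m^{-3/2}\bigr),$$
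$$\Lambda(\lambda_m)=\frac{\Psi^2(z_m)}{2\rho_\pm m}+O\bigl((1+z_m^2)m^{-5/4}\bigr).$$
Combining these with (3.8) and (3.9), we get
$$\lambda_m\xi_m-\Lambda(\lambda_m)=\Phi(z_m)-\Phi(z_{m-1})+\frac\rho{2m}+e_m,$$
where
$$e_m=\frac{\Psi'(z_m)(\xi_m^2-\mathbb E_m\xi_m^2)}{2wm}+O\bigl((1+z_m^2)m^{-5/4}\bigr).$$
The first terms of the $e_m$ are $\mathbb Q$-martingale differences of size $O(1/m)$. The second terms have summable expectations by (3.10). Hence $\mathbb E_{\mathbb Q}\bigl|\sum_{m>\tau}e_m\bigr|\le C$.

On $\Omega_0$ the telescoping terms of $Z$ add up to $-hy_N-\Phi(z_N)$, which is bounded. By Markov's inequality, on a subset of $\Omega_0$ of $\mathbb Q$-probability at least $1/2$,
$$Z\le nI(t)+\tfrac\rho2\log n+C.$$
Therefore $\mathbb P(\Omega_0)\ge cn^{-\rho/2}e^{-nI(t)}$. Given $\Omega_0$, the last $N$ differences all equal $1$ with probability $p^N$. In that case $M_n=(n-N)t-y_N+N\ge nt$. This proves the lower bound.

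*The upper bound.* Define
$$V_0(x)=\mathbb I\{x\le0\},\qquad V_{m+1}(x)=\sup_X\mathbb EV_m(x-X),$$
with the supremum over admissible $X$. These functions are nonincreasing, and successive conditioning gives $D_n\le V_n$. Put $U_m(y)=e^{mI(t)+hy}V_m(mt+y)$. With $\xi=X-t$,
$$U_{m+1}(y)=\sup_X\mathbb E\,e^{hX-L(h)}U_m(y-\xi). \tag{3.11}$$
We must show that $U_n(0)\le Cn^{-\rho/2}$.

By induction, $U_m(y)\le e^{m\Lambda(\lambda)-\lambda y}$ for all $\lambda>-h$. In particular $U_m\le1$. For large $m$ choose $\lambda=\rho_\pm y/(wm)$, with the sign of $y$. Then (3.7) gives
$$U_m(y)\le C\exp\{-\rho_\pm y^2/(2wm)\},\qquad |y|\le m^{2/3}. \tag{3.12}$$

Set
$$b_m=m+m^{3/4},\qquad \varphi_m(y)=\Phi\bigl(y/\sqrt{wb_m}\bigr),\qquad \Gamma_m=\sup_{|y|\le m^{2/3}}U_m(y)\,e^{\varphi_m(y)}<\infty.$$
We claim that, for large $m$,
$$\Gamma_{m+1}\le\Gamma_m\exp\Bigl\{-\frac\rho{2m}+Cm^{-5/4}\Bigr\}+m^{-2}. \tag{3.13}$$
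Since $\rho\le1$, this implies that $m^{\rho/2}\Gamma_m$ is bounded. As $U_n(0)\le\Gamma_n$, it remains to prove (3.13).

First let $m^{2/3}/2<|y|\le(m+1)^{2/3}$. We have $1/(m+1)-1/b_{m+1}\ge cm^{-5/4}$. So (3.12) and the asymptotics of $\Phi$ give
$$U_{m+1}(y)\,e^{\varphi_{m+1}(y)}\le\exp\{C\log m-cm^{1/12}\}\le m^{-2}.$$

Now let $|y|\le m^{2/3}/2$, so that $\varphi_{m+1}(y)\le Cm^{1/3}$. Since $X\le1$ and $U_m\le1$, the event $|\xi|>m^{2/3}/2$ contributes at most $Ce^{-hm^{2/3}/2}$ to (3.11). After multiplication by $e^{\varphi_{m+1}(y)}$ this is at most $m^{-2}$.

On the complementary event, $U_m(y-\xi)\le\Gamma_me^{-\varphi_m(y-\xi)}$. Put
$$z=\frac y{\sqrt{wb_m}},\qquad \lambda=\frac{\Psi(z)}{\sqrt{wb_m}}=O(m^{-1/3}),\qquad \delta=\frac{\Psi'(z)}{2wb_m}=O(m^{-1}).$$
Then $\varphi_m(y)-\varphi_m(y-\xi)=\lambda\xi-v$, where
$$v=\delta\xi^2+O(|\xi|^3m^{-3/2}),\qquad |v|\le C\xi^2/m\le h|\xi|/4.$$
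Using $e^{-v}\le1-v+v^2e^{|v|}$, we get
$$e^{-v}\le1-\delta\xi^2+\delta^2\xi^4+Cm^{-3/2}(1+\xi^4)e^{h|\xi|/4}.$$
The right hand side is positive for all $\xi$, so we may drop the restriction on $\xi$ when integrating it. Also, $e^{hX+\lambda\xi}(1+\xi^4)e^{h|\xi|/4}$ is bounded for $X\le1$. Lemma 3.4 therefore yields
$$U_{m+1}(y)\,e^{\varphi_{m+1}(y)}\le\Gamma_m\exp\{\varphi_{m+1}(y)-\varphi_m(y)+\Lambda(\lambda)-\delta w+Cm^{-4/3}\}+m^{-2}.$$

By (3.7) and (3.8),
$$\Lambda(\lambda)-\delta w=\frac{z\Psi(z)-\rho}{2b_m}+O\bigl((1+z^2)m^{-4/3}\bigr).$$
By Taylor's formula,
$$\varphi_{m+1}(y)-\varphi_m(y)=-\frac{z\Psi(z)}{2b_m}\Bigl(1+\frac34m^{-1/4}\Bigr)+O\bigl((1+z^2)m^{-2}\bigr).$$
Since $z\Psi(z)\ge cz^2-C$, the exponent is at most
$$-\frac\rho{2m}+Cm^{-5/4}-cz^2m^{-5/4}+Cz^2m^{-4/3}.$$
For large $m$ the last two terms have a nonpositive sum. This proves (3.13). $\square$

*Proof of Theorem* **1.5.** Since $\gamma\le0<g_0$, we have $t_2=1$, and $\rho$ is continuous on $(t_1,1)$. It suffices to show that $\rho(1-)=1$ always, and that $\rho(t_1+)$ can be arbitrarily small. We use (2.5) and the notation $A,B,B_i$ from the proof of Lemma 3.3.

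Fix the parameters and let $h\to\infty$. Then $\hat g(h)\to g_0$, so the three atoms stay separated and their weights stay bounded away from zero. Hence $F\ge ce^h$ and $w\ge ce^{-h(1-x_2)}$. By (3.4), $|\partial_g\Delta|\ge cB_2\ge ce^h$. Leibniz's rule for divided differences gives $\partial_hB=A+B$. So, where $\Delta=0$,
$$\partial_h\Delta=\partial_hA-(1+2\sigma a)A=O(h^3e^{hx_2}).$$
Thus $(L''-w)/w\le Ch^6e^{-h(1-x_2)}\to0$, that is, $\rho(1-)=1$.

Now choose $\beta=2r$ and let $r\to0$. The constants below are absolute. At $g=r$ we have $a=r$ and $a'=3$. Moreover $\sigma\to1$, $x_1\to-1$ and $\delta:=1-x_2\sim r/2$. Put
$$\tilde f(x)=\frac{e^{hx}-e^{hx_1}(1+h(x-x_1))}{(x-x_1)^2},$$
so that $A=\tilde f[x_2,x_2]$ and $B=\tilde f[x_2,x_2,1]$.

Let $h=u/\delta$, with $u$ in a compact subset of $(0,\infty)$. Then $e^{-hx_2}\tilde f(x_2+\delta v)\to e^{uv}/4$ uniformly for $0\le v\le1$, together with all derivatives in $u$ and $v$. Since $2\sigma a/\delta\to4$,
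$$\delta\,e^{-hx_2}\Delta(h,r)\to\frac u4-(e^u-1-u),$$
and the derivatives in $u$ converge as well. The limit is strictly concave, vanishes at $0$ with positive slope, and has a simple positive zero $u_0$. Hence $h_1\delta\to u_0$, and $|\partial_h\Delta(h_1,r)|\ge ce^{h_1x_2}$.

Furthermore, $F(h_1,r)\le e^{h_1x_2}$. In (3.4) we have $x_1'+x_2'=\sigma a'\le3$ and $B_i\le h_1^5e^{h_1}/120$. Thus $|\partial_g\Delta(h_1,r)|\le Ch_1^5e^{h_1x_2}$, and (2.5) gives $L''(h_1+)\ge ch_1^{-5}$.

On the other hand, the two atoms of $\theta_r$ tend to $\pm1$ and their weights tend to $1/2$. So $w(h_1)\le Ce^{-h_1}$. Since $h_1\to\infty$,
$$\rho(t_1+)\le Ch_1^5e^{-h_1}\to0.\qquad\square$$
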